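# ACCELERATION WITHOUT ERROR FEEDBACK: DOUBLY LOGARITHMIC PRECISION IS NECESSARY AND SUFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accelerated methods with biased compression usually rely on workers that remember and correct their errors. Without this memory, the server sees gradients with a relative error $\alpha$. Published methods then keep the optimal complexity $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ only for $\alpha=\mathcal O(\kappa^{-1/2})$, where $\kappa$ is the condition number. We show that the true threshold is polylogarithmic in $\kappa$. Our method, **AUDIT-NAG**, occasionally measures the average gradient of a past block of iterations again, at a specially constructed point. These random audits make the bias telescope across time scales. The method attains the optimal complexity, with no extra logarithmic factor, for every smooth strongly convex objective and every memoryless oracle with $\alpha\lesssim1/\log^5\kappa$. It also attains the $\mathcal O(1/K^2)$ convex rate with $\mathcal O(K)$ calls when $\alpha\lesssim1/\log^5K$. Conversely, every randomized method needs $\Omega(\kappa^{1/2+\alpha/(2\pi)}\log(1/\varepsilon))$ calls for small $\varepsilon$. Full acceleration therefore takes $\Theta(\log\log\kappa)$ bits of relative precision.

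## 1 INTRODUCTION

In distributed learning, a server and $n$ workers cooperate to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where only worker $i$ can differentiate $f_i$. Exact gradients are expensive to send, so they are rounded, quantized or sparsified. The resulting errors are generally biased.

The standard remedy is error feedback (Seide et al., 2014). It has been combined with Nesterov's method (Nesterov, 1983) for one worker by Lin et al. (2022), and for heterogeneous workers in ADEF (Gao et al., 2026) and EC-NAG (Anonymous, 2026). NEOLITHIC (He et al., 2023) instead sends several messages per gradient until the error is very small. The design of EC-NAG is motivated by the observation that momentum accumulates uncorrected errors. This raises a more basic question: how much uncorrected error can acceleration survive?

A compressor used without feedback returns a vector within distance $\alpha\|\nabla f(x)\|$ of the gradient. The same model covers floating-point rounding of the gradient, and numerical routines whose errors nobody can observe. Gradient descent converges linearly for every $\alpha<1$ (Polyak, 1987). Acceleration is more sensitive to inexactness (Devolder et al., 2014). Its behavior under relative error was studied by Gannot (2022) and Vasin et al. (2023).

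The closest earlier results are those of Kornilov et al. (2023) and Vasin et al. (2025). They preserve the accelerated rate for $\alpha=\mathcal O(\kappa^{-1/2})$, that is, with about $\frac12\log_2\kappa$ bits of relative precision. To our knowledge, no published guarantee of the optimal rate for general smooth strongly convex functions tolerates more. Gaucher et al. (2026) ask whether relative error makes acceleration intrinsically harder than gradient descent.

We determine the required precision up to a constant factor. The optimal rate survives when $\alpha\lesssim1/\log^5\kappa$, and it is lost when $\alpha\log\kappa\to\infty$. The positive result is the main contribution.

Its starting point is the telescoping identity of EC-NAG, in which errors cancel along time because the workers know them. Here the errors are unknown, and we make them cancel along a hierarchy of time scales. The sampling device is multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015), which Asi et al. (2021) used for proximal estimation. We also use inexact proximal steps (Monteiro & Svaiter, 2013), increasing regularization to find small gradients (Allen-Zhu, 2018), and undamped momentum with velocity resets, as in Hamiltonian descent (Fu & Wibisono, 2025). The new ingredients are the audit and its multiscale analysis.

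Section 2 constructs the method, and Section 3 states the results. Sections 4 and 5 discuss their scope. The appendices contain the design rationale, the probability model and the proofs.

## 2 PROPOSED RANDOMIZED AUDITS FOR NAG

Let $f$ be $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$. Let $G(x)$ be the oracle's answer at $x$. Divide $f$ and $G$ by $L$, so that $L=1$. An undamped Nesterov step with position $x$ and velocity $u$ is

$$y=x+u,\qquad x^+=y-G(y),\qquad u^+=u-c\,G(y).$$

The velocity sums the answers. The true gradients may largely cancel in this sum while their errors add up. We therefore try to replace the average answer over a block of steps by a *single* answer, taken at a point whose gradient is close to that average. The error of this answer is proportional to the size of the average, not to the size of its terms.

For absolute integer constants $C_1,C_2,C_3$, set

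$$J=\lceil\log_2\kappa\rceil+1,\quad \phi=\frac1{4J},\quad q=\frac1{C_2J^7},\quad N_0=\frac{C_3J^2}{q},$$

$$\tau_j=2^j,\quad c_j=\frac12-j\phi,\quad M_j=300J+\frac j2,\quad \nu_j=\frac q{2M_j\tau_j^2}.$$

Let $m\ge0$ be the least integer with $2^mN_0\ge C_1\sqrt\kappa$. Put $N=\lceil C_1\sqrt\kappa/2^m\rceil$, $T=N2^m$ and $\Lambda=\lceil28\ln T\rceil$.

An epoch consists of $N$ blocks of level $m$. A block $W$ of level $j\ge1$ consists of two consecutive children $W_1,W_2$ of level $j-1$. A block of level $0$ is one step.

Each block has an entry state $(x_W,u_W)$, a representative point $y_W$, and an answer $\hat g_W=G(y_W)$. For $j\ge1$, the point $y_W$ is an approximate stationary point of

$$F_W(y)=f(y)-\langle h_W,y\rangle+\frac{\nu_j}2\|y-z_W\|^2,\tag{2}$$

where

$$h_W=\tfrac12(\hat g_{W_1}+\hat g_{W_2}),\qquad z_W=x_W+M_j\tau_ju_W.$$

We treat $F_W$ as $\nu_j$-strongly convex and $(1+\nu_j)$-smooth. Its oracle is $G$ plus the exact gradient of the added terms. Most representatives are never computed.

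**Algorithm 1: AUDIT-NAG**

**Epoch**$(f,x_0)$:
1. Set $u_0=0$.
2. For $k=0,\dots,N-1$, set $(x_{k+1},s_k)=\mathrm{Block}(m,x_k,u_k)$ and $u_{k+1}=u_k-c_ms_k$.
3. Return $\frac1N\sum_{k<N}x_k$.

**Block**$(j,x,u)$:
1. Create a block $W$ and store $(x_W,u_W)=(x,u)$.
2. If $j=0$, set $y_W=x+u$, store $\hat g_W=G(y_W)$, and return $(x_W^+,s_W)=(y_W-\hat g_W,\hat g_W)$.
3. Set $(x',s_{W_1})=\mathrm{Block}(j-1,x,u)$.
4. Set $(x_W^+,s_{W_2})=\mathrm{Block}(j-1,x',u-c_{j-1}s_{W_1})$.
5. Set $s_W=s_{W_1}+s_{W_2}$ and draw $\chi_W\sim\mathrm{Bernoulli}(q)$.
6. If $\chi_W=1$, call Audit$(W)$ and add $\tau_j(\hat g_W-h_W)/q$ to $s_W$.
7. Return $(x_W^+,s_W)$.

**Audit**$(W)$:
1. If $\hat g_W$ is already stored, return.
2. Call Audit$(W_1)$ and Audit$(W_2)$.
3. Set $y_W=\mathrm{Polish}(F_W,x_W,\Lambda)$ and store $\hat g_W=G(y_W)$.

**Polish**$(F,p_0,\Lambda)$, for $\nu$-strongly convex and $L_F$-smooth $F$:
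1. Let $I\ge1$ be the least integer with $4^I\nu\ge L_F$.
2. For $i=0,\dots,I-1$, obtain $p_{i+1}$ by running $\Lambda$ successive epochs on $F_i$ from $p_i$. Here $F_0=F$, and $F_i=F+\frac{4^i\nu}2\|\cdot-p_i\|^2$ for $i\ge1$.
3. Return $p_I$.

Each recursive epoch rescales its own objective and sets its parameters from its own condition number. That number is at most $\kappa/2$, so the recursion terminates.

Write $v_W=\hat g_W-h_W$, and let $\tau_W$ be the length of $W$. Induction on the level gives the central identity

$$s_W=\tau_W\hat g_W+Z_W,\qquad Z_W=\sum_{X\subseteq W,\ \tau_X\ge2}\Big(\frac{\chi_X}q-1\Big)\tau_Xv_X.\tag{3}$$

The term $Z_W$ has mean zero. All errors made inside $W$ thus cancel in expectation, except that of the single answer $\hat g_W$. Appendix C defines these quantities for blocks that are never audited.

## 3 THEORETICAL CONVERGENCE RESULTS

We use the Euclidean norm and two assumptions.

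**(A1)** *Objective class.* The function $f$ is $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$ and minimum $f^*$.

**(A2)** *Oracle model.* A call at $x$ returns $G(x,\xi)$, where $G$ is a fixed measurable map and the $\xi$ are i.i.d. across calls. For every $x$,

$$\big(\mathbb E\|G(x,\xi)-\nabla f(x)\|^2\big)^{1/2}\le\alpha\|\nabla f(x)\|+\zeta.$$

We call this an $(\alpha,\zeta)$-oracle. It may be deterministic, discontinuous, and designed with full knowledge of the algorithm. It may not remember earlier calls.

**Theorem 1 (Full acceleration under polylogarithmic error).** *There are absolute constants $c_*,C_1,C_2,C_3,C_e>0$ with the following property. Under (A1)–(A2), if $\alpha\le c_*/J^5$, then one epoch makes at most $4C_1\sqrt\kappa$ oracle calls in expectation, and its output satisfies*

$$\mathbb Ef(x_{\rm out})-f^*\le\frac34\big(f(x_0)-f^*\big)+C_e\frac{\zeta^2}\mu.\tag{4}$$

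*Hence $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ expected calls give expected error at most $\varepsilon(f(x_0)-f^*)+4C_e\zeta^2/\mu$.*

The count includes every call made inside audits. The method needs only $\mu$ and $L$, and it uses no function values.

**Corollary 1 (Smooth convex objectives).** *Let $f$ be convex and $L$-smooth, with a minimizer at distance $D$ from $x_0$. Let $K=2^s$ with $s\ge1$. Given an $(\alpha,0)$-oracle with $\alpha\le c_*/(2s+2)^5$, a method making $\mathcal O(K)$ expected calls attains*

$$\mathbb Ef(x_{\rm out})-f^*\le 2LD^2/K^2.$$

**Theorem 2 (Lower bound).** *Let $\kappa\ge64$, $\alpha\in(0,1)$ and $K\ge1$. In sufficiently large dimension, consider any randomized method that makes at most $K$ expected calls on every instance. There are a quadratic satisfying (A1) with $\mu=1$ and $L=\kappa$, and a deterministic $(\alpha,0)$-oracle, such that*

$$\mathbb Ef(x_{\rm out})-f^*\ge\frac{f(0)-f^*}{16\kappa}\exp\Big(-\frac{256K}{\kappa^{1/2+\alpha/(2\pi)}}\Big).$$

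For $\varepsilon\le(16\kappa)^{-2}$, relative accuracy $\varepsilon$ therefore costs at least $\kappa^{1/2+\alpha/(2\pi)}\ln(1/\varepsilon)/512$ calls. Together, the theorems place the precision needed for complexity $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ in the range

$$\log_2\log\kappa-\mathcal O(1)\ \le\ \log_2\frac1\alpha\ \le\ 5\log_2\log\kappa+\mathcal O(1).$$

We now specialize to (1). Each worker sends the single vector $\mathcal C(\nabla f_i(x))$ and stores nothing. Suppose that

$$\mathbb E\|\mathcal C(g)-g\|^2\le(1-\delta)\|g\|^2,\qquad\Big(\frac1n\sum_i\|\nabla f_i(x)\|^2\Big)^{1/2}\le B\|\nabla f(x)\|+B_0.$$

By Jensen's inequality, the averaged messages satisfy (A2) with $\alpha=B\sqrt{1-\delta}$ and $\zeta=B_0\sqrt{1-\delta}$.

A scaled fixed-rate quantizer with $R$ bits per coordinate and covering efficiency $\rho_d$ has $\sqrt{1-\delta}=\rho_d2^{-R}$ (Lin et al., 2022). Theorem 1 then applies as soon as

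$$R\ge\log_2(\rho_dB)+5\log_2J+\mathcal O(1).$$

The earlier relative-error guarantees need $\frac12\log_2\kappa$ in place of $5\log_2J$.

## 4 DISCUSSION

These are complexity results. We report no experiments, and the constants are large. The server stores $\mathcal O(\sqrt\kappa)$ vectors so that it can audit past blocks.

The absence of oracle memory is essential to the proof, because an audit must give the same result whether it is performed now or later. Theorem 1 makes no claim about history-dependent oracles or deterministic methods.

Error feedback keeps its own advantages. EC-NAG allows every $\delta>0$ and needs no bound on gradient dissimilarity, whereas our bound has an error floor when $B_0>0$. In return, AUDIT-NAG applies when the errors cannot be observed at all.

Theorem 2 also applies to compression. Since $\nabla f$ is a bijection, its oracle equals $\mathcal C\circ\nabla f$ for a deterministic compressor with $\delta=1-\alpha^2$. The bound concerns compressors known only through $\delta$. It does not restrict specially designed ones, such as unbiased quantizers.

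## 5 CONCLUSION AND FUTURE DIRECTIONS

Randomized audits reduce the precision needed for acceleration from logarithmic to doubly logarithmic in the condition number, and this order is optimal. Our bounds leave the exact power of $\log\kappa$ in the threshold undetermined between $1$ and $5$. A version with small server memory would also be of interest.

## A TECHNICAL SUMMARY OF REGULARIZATION

Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Under (A1),

$$\mu^2\|x-x^*\|^2\le2\mu(f(x)-f^*)\le\|\nabla f(x)\|^2.\tag{5}$$

For smooth convex $F$, let $z(x)$ minimize $F+\frac\nu2\|\cdot-x\|^2$. The Moreau gradient $x\mapsto\nabla F(z(x))=\nu(x-z(x))$ is $\nu$-Lipschitz, and its norm is at most $\|\nabla F(x)\|$ (Bauschke & Combettes, 2017, Chapter 23).

**Lemma 1.** *Let $G$ be an $(\alpha,\zeta)$-oracle for a smooth convex $f$. Let $F=f+\frac\nu2\|\cdot-z\|^2$ have minimizer $x_F$. Then*

$$\|\nabla f(x)-\nabla f(x_F)\|\le\|\nabla F(x)\|.\tag{6}$$

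*Consequently, $G(x)+\nu(x-z)$ is an $(\alpha,\zeta+\alpha\|\nabla f(x_F)\|)$-oracle for $F$.*

*Proof.* We have $\nabla F(x)=[\nabla f(x)-\nabla f(x_F)]+\nu(x-x_F)$. The two summands have nonnegative inner product, which gives (6). The second claim follows by the triangle inequality. ∎

Thus $\alpha$ does not grow along the recursion. Up to an additive constant, (2) has the form required by the lemma.

## B JUSTIFICATION OF THE PROPOSED SCHEME

This appendix is motivation and is not used in the proofs.

The gains $c_j$ decrease by $\phi$ per level. This dissipates a little energy at every time scale, at a total cost of a constant factor in speed.

Replacing an average gradient by a nearby one can inject energy if their difference is correlated with the velocity. Centering (2) at a point $M_j$ block lengths ahead limits this injection to $1/M_j$ times a convexity gap. The dissipation then absorbs it.

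An audit costs more than the block it examines. However, that cost grows like $q^{-1/2}$ and is paid with probability $q$. A polylogarithmically small $q$ therefore makes all audits together cheaper than the main run.

## C PROBABILITY SPACE AND MEASURABILITY

Give every block $W$ an independent seed $\omega_W$. It contains all randomness needed to compute $y_W$ and $\hat g_W$ from the entry state and the children's answers, including the oracle's randomness. The coins $\chi_W$ are independent of each other and of the seeds.

The *completed process* computes $y_W$ and $\hat g_W$ for every block, after its children finish and before $\chi_W$ is revealed. It forms $s_W$ as in Algorithm 1. Algorithm 1 evaluates the same functions of the same seeds, but only when needed. By (A2), the two processes can be coupled to have identical iterates. We analyze accuracy in the completed process and count calls in Algorithm 1.

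Reveal the seeds and coins in the order of the completed process. Then $v_X$ is known before $\chi_X$, so the summands of $Z_W$ are martingale differences. Therefore

$$\mathbb E\|Z_W\|^2\le\frac1q\sum_{X\subseteq W,\ \tau_X\ge2}\tau_X^2\,\mathbb E\|v_X\|^2,\qquad\mathbb E\langle Z_W,Y\rangle=0\tag{7}$$

for every square-integrable $Y$ known when $W$ starts.

## D CONVERGENCE ANALYSIS FOR AUDIT-NAG

We choose the constants in this order: $C_1\ge3$; then $C_e=500C_1^2$ and $a=\sqrt{8C_e}$; then $C_2\ge4$; then $C_3\ge70C_1$; and finally $c_*$. The last is small enough that $\alpha\le c_*/J^5$ implies

$$\alpha^2JN_0\le10^{-7},\qquad44aJ\alpha\le1.\tag{8}$$

The letter $C$ denotes numerical constants that do not depend on these choices.

### D.1 Analysis of Polish

**Lemma 2.** *Let $F$ have condition number $\kappa_F=L_F/\nu$ and an $(\alpha,\zeta_F)$-oracle. Suppose the conclusion of Theorem 1 holds, at this $\alpha$, for all condition numbers up to $\kappa_F$. Put $\rho=(3/4)^{\Lambda/2}$ and assume $I(8\rho\kappa_F+4a\alpha)\le1$. Then Polish makes at most $10C_1\Lambda\sqrt{\kappa_F}$ expected calls, and*

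$$\|\nabla F(p_I)\|_{L^2}\le22\big(\rho\|\nabla F(p_0)\|+aI\zeta_F\big).$$

*Proof.* For $1\le i<I$, the condition number of $F_i$ is

$$\frac{L_F+4^i\nu}{\nu+4^i\nu}\le\frac{2\kappa_F}{4^i}.$$

Summing a geometric series gives the cost bound.

Define $F_I$ by the same formula as the other $F_i$. Let $z_i$ minimize $F_i$, and put $\gamma_i=\|\nabla F(z_i)\|_{L^2}$, so that $\gamma_0=0$. Iterate (4) conditionally on $p_i$, and use (5) and Lemma 1. This gives

$$4^i\nu\|p_{i+1}-z_i\|_{L^2}\le\rho\|\nabla F(p_i)\|_{L^2}+a(\zeta_F+\alpha\gamma_i).$$

Comparing the Moreau gradients with parameter $4^{i+1}\nu$ at $p_{i+1}$ and at $z_i$ gives

$$\gamma_{i+1}\le\gamma_i+4^{i+1}\nu\|p_{i+1}-z_i\|_{L^2}.$$

For $i\ge1$, smoothness and $\nabla F(z_i)=4^i\nu(p_i-z_i)$ give

$$\|\nabla F(p_i)\|_{L^2}\le(1+\kappa_F/4^i)\gamma_i.$$

Hence $\gamma_1\le4\rho\|\nabla F(p_0)\|+4a\zeta_F$, and for $i\ge1$,

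$$\gamma_{i+1}\le(1+8\rho\kappa_F+4a\alpha)\gamma_i+4a\zeta_F.$$

It follows that $\gamma_I\le4\mathrm e\,(\rho\|\nabla F(p_0)\|+aI\zeta_F)$. Finally, $\|\nabla F(p_I)\|_{L^2}\le2\gamma_I$. ∎

### D.2 Proof of Theorem 1

We take $L=1$ and use induction on $J$. The induction hypothesis is needed only when $m\ge1$, and $J=1$ implies $m=0$.

**Step 1: Recursion and cost.** If $m\ge1$, minimality of $m$ gives $2^m<2C_1\sqrt\kappa/N_0$ and $N>N_0/2$. Since $J\le3\sqrt\kappa$, in all cases

$$m\le J,\quad c_j\in[\tfrac14,\tfrac12],\quad q\le\phi,\quad \frac{C_1J}3\le N\le N_0,\quad C_1\sqrt\kappa\le T\le2C_1\sqrt\kappa.$$

A level-$j$ subproblem has condition number

$$1+\nu_j^{-1}\le\frac{603J\tau_j^2}q\le\frac\kappa2.$$

The induction hypothesis therefore applies to it. So does Lemma 2, by (8), $I\le J$ and $\rho\le T^{-4}$. Applying that lemma and (A2) block by block shows that all variables of the completed process are square integrable.

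A block is audited only if its own coin or an ancestor's coin equals one. This event has probability at most $Jq$. It is independent of the number of calls needed for $y_W$, which depends only on $\omega_W$. There are $T/\tau_j$ blocks at level $j$, and $\Lambda\le CJ\ln C_1$. The expected number of audit calls is thus at most

$$\sum_{j=1}^m\frac T{\tau_j}\cdot Jq\cdot11C_1\Lambda\,\tau_j\sqrt{\frac{603J}q}\le\frac{C\,C_1\ln C_1}{\sqrt{C_2}}\,T.$$

For large $C_2$ this is at most $T$. The total is then at most $2T\le4C_1\sqrt\kappa$.

**Step 2: Notation and elementary bounds.** For each block, put

$$g_W=\nabla f(y_W),\qquad w_W=\hat g_W-g_W,\qquad r_W=\frac{x_W^+-x_W}{\tau_W}-u_W.$$

Let $e_W=\nabla F_W(y_W)$, with $e_W=v_W=0$ at level $0$. Let $\ell_W\le f$ be the tangent plane of $f$ at $y_W$, and put $\beta_W=f(x_W)-\ell_W(x_W)\ge0$. Write $\Delta_k=\mathbb Ef(x_k)-f^*$.

Fix $1\le k\le N$. The symbol $\sum^{(j)}$ denotes the *expected* sum over the level-$j$ blocks inside the first $k$ blocks of level $m$. Define

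$$S_j=\sum\nolimits^{(j)}\|s_W\|^2,\qquad V_j=\sum\nolimits^{(j)}\tau_j^2\|v_W\|^2,\qquad \Gamma_j=\sum\nolimits^{(j)}\tau_j^2\|g_W\|^2,$$

$$R_j=\sum\nolimits^{(j)}\|r_W\|^2,\qquad\Omega_j=\sum\nolimits^{(j)}\tau_j^2\big(\|w_W\|^2+\|e_W\|^2\big),$$

$$E_j=\sum\nolimits^{(j)}\beta_W,\qquad A_j=\Delta_0+\sum\nolimits^{(j)}\tau_j\langle g_W,u_W\rangle-\frac{c_j}2S_j.$$

The symbols $S,V,\Gamma,R,\Omega$ denote the sums over all levels. Set

$$\mathcal D=\phi S+V/q.$$

By (3), $\tau_Wg_W=s_W-\tau_Ww_W-Z_W$. With (7), this gives

$$S\le4J\mathcal D,\qquad\Gamma\le3S+3\Omega+3JV/q\le12J\mathcal D+3\Omega.\tag{9}$$

At level $0$ we have $r_W=-s_W$. At higher levels, $r_W=\frac12(r_{W_1}+r_{W_2}-c_{j-1}s_{W_1})$. Thus $R_j\le\frac34R_{j-1}+\frac3{16}S_{j-1}$, and

$$R\le5S.\tag{10}$$

Let $W^-$ be the predecessor of $W$ at its own level $j$. Sums involving $W^-$ omit the first block. The velocity updates give

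$$u_W-u_{W^-}=-c_js_{W^-}+\sum_X\Big(\phi s_X-c_{l(X)-1}\frac{\chi_X}q\tau_Xv_X\Big).$$

Here $X$ ranges over the blocks of level $l(X)>j$ that end where $W^-$ ends. There are at most $J$ of them, and each $X$ occurs for at most one $W$ of level $j$. Write $\chi_X/q=1+(\chi_X/q-1)$. Cauchy–Schwarz and martingale orthogonality then yield

$$\sum\nolimits^{(j)}\|u_W-u_{W^-}\|^2\le S_j+4J\phi^2S+JV+V/q\le S_j+2\mathcal D.\tag{11}$$

**Step 3: Passing from one level to the next.** Let $W$ have level $j\ge1$. Let $\bar\ell,\bar g,\bar w$ be the averages of $\ell,g,w$ over its children, and put $\bar\beta_W=f(x_W)-\bar\ell(x_W)$.

We have $\ell_W(y_W)\ge\bar\ell(y_W)$ and $z_W-y_W=(g_W-h_W-e_W)/\nu_j$. Therefore

$$\ell_W(z_W)-\bar\ell(z_W)\ge\nu_j^{-1}\big\langle v_W-w_W+\bar w,\ v_W-w_W-e_W\big\rangle.$$

The left side equals $\bar\beta_W-\beta_W+M_j\tau_j\langle g_W-\bar g,u_W\rangle$. On the right, use the inequality

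$$2\langle v+b,v+b'\rangle\ge\|v\|^2-\|b\|^2-\|b'\|^2.$$

It bounds the inner product below by $\frac12\|v_W\|^2-\|\bar w\|^2-2\|w_W\|^2-\|e_W\|^2$. With $\bar E_j=\sum^{(j)}\bar\beta_W$, summation gives

$$\sum\nolimits^{(j)}\tau_j\langle g_W-\bar g,u_W\rangle\ge\frac{E_j-\bar E_j}{M_j}+\frac{V_j-4\Omega_j-4\Omega_{j-1}}q.\tag{12}$$

Next, use $u_{W_2}=u_W-c_{j-1}s_{W_1}$, identity (3) for $W_2$, and $\mathbb E\langle Z_{W_2},s_{W_1}\rangle=0$. They give the exact identity

$$\begin{aligned}A_j-A_{j-1}=\sum\nolimits^{(j)}\Big[&\tau_j\langle g_W-\bar g,u_W\rangle+\frac{c_{j-1}}2\|s_{W_1}+s_{W_2}\|^2\\&-\frac{c_j}2\|s_W\|^2-c_{j-1}\tau_{j-1}\langle w_{W_2},s_{W_1}\rangle\Big].\end{aligned}$$

Put $s=s_{W_1}+s_{W_2}$ and $b=\tau_jv_W$. Averaging over $\chi_W$ gives $\mathbb E_\chi\|s_W\|^2\le\|s+b\|^2+\|b\|^2/q$. Hence

$$\|s\|^2\ge(1-\phi)\|s+b\|^2-\frac{\|b\|^2}\phi\ge(1-\phi)\,\mathbb E_\chi\|s_W\|^2-\frac2q\|b\|^2.$$

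The two middle terms of the identity therefore sum to at least $\frac\phi4S_j-\frac{V_j}{2q}$. By Young's inequality, the last term sums to at least $-\frac\phi{32}S_{j-1}-\frac2q\Omega_{j-1}$. Together with (12),

$$A_j-A_{j-1}\ge\frac{E_j-\bar E_j}{M_j}+\Pi_j,\tag{13}$$

where

$$\Pi_j=\frac\phi4S_j-\frac\phi{32}S_{j-1}+\frac{V_j}{2q}-\frac{4\Omega_j+6\Omega_{j-1}}q.$$

**Step 4: Bounding the convexity gaps.** For a level-$j$ block with a predecessor, put $b_W=f(x_{W^-})-\ell_W(x_{W^-})\ge0$. Then

$$b_W=\beta_W+f(x_{W^-})-f(x_W)+\tau_j\langle g_W,u_W\rangle+\tau_j\langle g_W,\ r_{W^-}+u_{W^-}-u_W\rangle.$$

The function values telescope to at most $\Delta_0$, and the first block has zero velocity. Young's inequality and (11) give

$$\sum\nolimits^{(j)}b_W\le E_j+A_j+2\Xi_j,\qquad\Xi_j=\tfrac58S_j+\tfrac14\Gamma_j+\tfrac12R_j+\mathcal D.$$

For a parent block, $\bar\beta_W=\frac12(\beta_{W_1}+b_{W_2})$. Since all gaps are nonnegative,

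$$\bar E_j\le E_{j-1}+\tfrac12A_{j-1}+\Xi_{j-1}.\tag{14}$$

By (9) and (10), $\sum_{j<m}\Xi_j\le17J\mathcal D+\Omega$.

**Step 5: Telescoping across levels.** At level $0$, smoothness gives

$$f(x_W^+)\le f(y_W)-\tfrac12\|s_W\|^2+\langle w_W,s_W\rangle\le f(y_W)-\tfrac38\|s_W\|^2+2\|w_W\|^2.$$

Also $f(y_W)=f(x_W)+\langle g_W,u_W\rangle-\beta_W$. Summing over the steps,

$$A_0\ge\Delta_k+E_0+\tfrac18S_0-2\Omega_0.$$

Since $M_j-\frac12=M_{j-1}$, inequalities (13) and (14) give

$$M_jA_j-E_j\ge M_{j-1}A_{j-1}-E_{j-1}+M_j\Pi_j-\Xi_{j-1}.$$

Sum over $j$, using $M_0\le M_j\le2M_0$. The terms in $S$ and $V$ coming from $A_0$ and the $\Pi_j$ total at least $\frac3{16}M_0\mathcal D$. Since $17J\le M_0/16$, we obtain

$$M_mA_m-E_m\ge M_0\big(\Delta_k+\tfrac18\mathcal D-\lambda\Omega\big),\tag{15}$$

where $\lambda=23/q$ if $m\ge1$, and $\lambda=2$ if $m=0$.

**Step 6: Absorbing the errors.** We claim that

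$$\lambda\Omega\le\tfrac1{16}\mathcal D+8T^2\zeta^2.\tag{16}$$

If $m=0$, then $\Omega\le2\alpha^2\Gamma+2T\zeta^2$, and the claim follows from (8) and (9).

Let $m\ge1$. By (A2), $\|w_W\|_{L^2}\le\zeta+\alpha\|g_W\|_{L^2}$. By (6), the gradient of $f$ at the minimizer of $F_W$ has norm at most $\|g_W\|+\|e_W\|$. Apply Lemmas 1 and 2 conditionally on everything revealed before $\omega_W$. By (8), the resulting term in $e_W$ can be moved to the left, which gives

$$\|e_W\|_{L^2}\le44\rho\|\nabla F_W(x_W)\|_{L^2}+44aJ\big(\zeta+\alpha\|g_W\|_{L^2}\big).$$

If $X$ is the first level-$0$ block of $W$, smoothness gives

$$\|\nabla F_W(x_W)\|\le\|g_X\|+\|h_W\|+2\|u_W\|.$$

The velocity $u_W$ is a sum of at most $T$ terms $-c_{l(Y)}s_Y$ over distinct earlier blocks $Y$. Hence $\mathbb E\|u_W\|^2\le TS$, and

$$\mathbb E\|\nabla F_W(x_W)\|^2\le CT(S+\Gamma+\Omega).$$

Over all blocks, $\sum_W\tau_W^2\le2T^2/N\le4T^2/N_0$. With $\rho\le T^{-4}$ and (9), we get

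$$\Omega\le C\Big(a^2J^2\alpha^2+\frac1{N_0}\Big)(J\mathcal D+\Omega)+\frac{Ca^2J^2T^2\zeta^2}{N_0}.$$

By (8) and $N_0=C_3J^2/q$, the right side is at most

$$\frac{Ca^2q}{C_3}\big(\mathcal D+\Omega+T^2\zeta^2\big).$$

Taking $C_3$ large proves (16).

**Step 7: Energy bound.** From now on, subscripts $i,k$ index the blocks of level $m$. Write $c=c_m$, $\tau=\tau_m$ and $K_k=\mathbb E\|u_k\|^2/(2c)$. The update $u_{i+1}=u_i-cs_i$, with (3) and (7), gives

$$A_m=\Delta_0-K_k-\sum_{i<k}\tau\,\mathbb E\langle w_i,u_i\rangle.$$

Let $\theta=M_0/M_m\ge1/1.01$. Making the dependence on the horizon $k$ explicit, define

$$H=\max_{0\le k\le N}\Big\{K_k+\theta\Delta_k+\frac{\theta\,\mathcal D(k)}{16}+\frac{E_m(k)}{M_m}\Big\},\qquad\eta=\sum_{i<N}\tau\|w_i\|_{L^2}.$$

Since $\mathbb E\|u_i\|^2\le H$, inequalities (15) and (16) imply

$$H\le\Delta_0+\eta\sqrt H+8T^2\zeta^2.$$

At horizon $N$ we have $\mathcal D\le17H$. By (9) and (16), we also have $\Gamma\le13J\mathcal D+12T^2\zeta^2$. Thus (A2) and (8) give

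$$\eta\le\alpha\sqrt{N\Gamma}+T\zeta\le0.01\sqrt H+2T\zeta.\tag{17}$$

Substituting and applying Young's inequality,

$$H\le1.03\Delta_0+111T^2\zeta^2.\tag{18}$$

**Step 8: Contraction.** Put $\Psi_k=\mathbb E\langle u_k,x_k-x^*\rangle$, so that $\Psi_0=0$. By (3) and (7),

$$\Psi_{k+1}-\Psi_k=-c\tau\,\mathbb E\langle g_k+w_k,x_k-x^*\rangle+\tau\,\mathbb E\langle u_k-cs_k,u_k+r_k\rangle.$$

We use three bounds:

- $\langle g_k,x_k-x^*\rangle\ge f(x_k)-f^*-\beta_k$, because $\ell_k(x^*)\le f^*$.
- $\langle u_k-cs_k,u_k+r_k\rangle\le1.01\|u_k\|^2+C(\|s_k\|^2+\|r_k\|^2)$, by Young's inequality.
- $\|x_k-x^*\|_{L^2}\le\sqrt{3\kappa H}$, by (5).

Sum over $k<N$ and divide by $cT$. With $\bar\Delta=\frac1N\sum_{k<N}\Delta_k$, this gives

$$\bar\Delta\le\frac{2.02}N\sum_{k<N}K_k+\frac{E_m+C(S+R)}N+\frac{(\eta+4\sqrt H)\sqrt{3\kappa H}}T.$$

Now $K_k\le H-\theta\Delta_k$ and $1+2.02\theta\ge3$. Also $E_m+S+R\le CJH$. Using (17), $N\ge C_1J/3$ and $T\ge C_1\sqrt\kappa$, we obtain

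$$3\bar\Delta\le(2.03+C/C_1)H+300\kappa\zeta^2.$$

Choose $C_1$ so that the coefficient of $H$ is at most $2.1$. Then (18) and $T\le2C_1\sqrt\kappa$ yield

$$\bar\Delta\le\tfrac34\Delta_0+500C_1^2\kappa\zeta^2.$$

Convexity gives $\mathbb Ef(x_{\rm out})-f^*\le\bar\Delta$. This is (4), and the induction is complete. ∎

### D.3 Proof of Corollary 1

Let $\mu_i=L4^{-i}$ and $F_i=f+\frac{\mu_i}2\|\cdot-x_0\|^2$. Set $p_0=x_0$. For $i=1,\dots,s$, obtain $p_i$ by running eight epochs on $F_i$ from $p_{i-1}$. The condition number of $F_i$ is $1+4^i$, so Theorem 1 applies and the total expected cost is $\mathcal O(2^s)$.

The minimizer of $F_i$ lies within distance $D$ of $x_0$. Lemma 1 therefore gives an $(\alpha,\alpha\mu_iD)$-oracle for $F_i$.

Put $\varepsilon_i=\mathbb EF_i(p_i)-f^*$. We have $F_i\le F_{i-1}$ and $f^*\le\min F_i\le f^*+\mu_iD^2/2$. Since $(3/4)^8\le1/8$,

$$\varepsilon_i\le\tfrac18\varepsilon_{i-1}+\big(\tfrac12+4C_e\alpha^2\big)\mu_iD^2\le\tfrac18\varepsilon_{i-1}+\mu_iD^2.$$

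As $\varepsilon_0\le LD^2/2$, induction gives $\varepsilon_i\le2\mu_iD^2$. Take $i=s$ and use $f\le F_s$. ∎

## E PROOF OF THE LOWER BOUND

The proof combines polynomial approximation in the complex plane (Driscoll et al., 1998) with a random embedding (Woodworth & Srebro, 2016). Chen et al. (2026) prove related bounds for matrix-vector algorithms. Put $k=\lfloor4K\rfloor$ and $\gamma=2-2\alpha/\pi\in(1,2)$.

**Step 1: A polynomial bound.** On the punctured closed unit disk, let

$$\psi(z)=1-\frac\kappa{16}\,\frac{(1-z)^\gamma}z.$$

For $0<t<2\pi$,

$$\psi(\mathrm e^{\mathrm it})=1+\frac\kappa{16}\Big(2\sin\frac t2\Big)^\gamma\mathrm e^{\mathrm i(\pi-t)\alpha/\pi}.$$

On the unit circle, therefore, $|\arg\psi|\le\alpha$ and $1\le|\psi|\le1+\kappa/4$.

The function $\psi$ has a zero $z_0\in(0,1)$, and $1-z_0\le(16/\kappa)^{1/\gamma}\le1/2$. Hence

$$\ln(1/z_0)\le32\kappa^{-1/\gamma}.\tag{19}$$

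Let $P$ be a real polynomial of degree at most $k$ with $P(0)=1$. The function $z^kP(\psi(z))$ is holomorphic in the disk and continuous on its closure. If $\omega$ is the Poisson measure at $z_0$, then

$$z_0^{2k}\le\int|P(\psi)|^2\,d\omega.$$

The integral is a positive definite quadratic form in the coefficients of $P$. By Riemann approximation, there are finitely many points $z_l$ on the circle and probability weights $\omega_l$ such that, for all these $P$,

$$\sum_l\omega_l|P(\psi(z_l))|^2\ge\sigma^2:=\tfrac12z_0^{2k}.\tag{20}$$

**Step 2: A linear oracle.** Take one copy of $\mathbb C\cong\mathbb R^2$ for each $l$, and call their direct sum $\mathbb R^{d_0}$. On copy $l$, let $B$ multiply by $\psi(z_l)$, and let $A$ multiply by $|\psi(z_l)|/\cos\arg\psi(z_l)$. Then

$$I\preceq A\preceq\kappa I,\qquad\|(B-A)y\|\le\sin\alpha\,\|Ay\|\quad\text{for all }y.$$

Let $v$ be the unit vector with components $\sqrt{\omega_l}$, and let $\mathcal K_t=\operatorname{span}\{Bv,\dots,B^tv\}$. By (20), $\operatorname{dist}(v,\mathcal K_k)\ge\sigma$.

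The spaces $\mathcal K_t$ increase strictly up to $t=k+1$. Otherwise one of them would be invariant under the invertible map $B$ and would contain $v$. Choose orthonormal coordinates in which $\mathcal K_t$ is spanned by the first $t$ axes, and let $Q_t$ be the projection onto $\mathcal K_t$.

**Step 3: Embedding.** Let $U\in\mathbb R^{d\times d_0}$ have orthonormal columns $U_i$. Set $x^*=Uv$ and

$$f(x)=\tfrac12\big\langle x-x^*,\ (I+U(A-I)U^\top)(x-x^*)\big\rangle.$$

For a small $\epsilon>0$, let $\iota(x)$ be the largest $i$ with $|\langle U_i,x\rangle|>\epsilon\|x\|/\sqrt{d_0}$, or $0$ if there is none. If $\iota(x)>k$, set $G(x)=\nabla f(x)$. Otherwise set

$$G(x)=x+U(B-I)Q_{\iota(x)}U^\top x-UBv.\tag{21}$$

Suppose $\iota(x)\le k$. Then $\|x-x^*\|\ge\sigma-\epsilon\|x\|$ and $\|x\|\le1+\|x-x^*\|$. For $\epsilon\le\sigma/4$, it follows that

$$\|x-x^*\|\ge\sigma/2,\qquad\|x\|\le3\|\nabla f(x)\|/\sigma.\tag{22}$$

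Without the projection, (21) has relative error at most $\sin\alpha$. The projection changes it by at most $\kappa\epsilon\|x\|$. Choosing $\epsilon$ so that also $3\kappa\epsilon/\sigma\le\alpha-\sin\alpha$ makes $G$ an $(\alpha,0)$-oracle.

**Step 4: Randomized methods.** Draw $U$ uniformly. Truncate the method to $k$ calls, and pad it with dummy calls if it stops earlier. Denote its queries by $x_1,\dots,x_k$ and its output by $x_{k+1}$.

Consider an auxiliary run in which call $t$ is answered by (21), with the maximum defining $\iota$ restricted to $i<t$. This answer depends only on $x_t$ and $U_1,\dots,U_t$. Hence $x_t$ depends only on the method's coins and $U_1,\dots,U_{t-1}$.

Given these, each $U_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-k$. By Markov's inequality and a union bound, the event

$$\iota(x_t)<t\quad\text{for all }t\le k+1$$

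fails with probability at most $(k+1)d_0^2/(\epsilon^2(d-k))$. This is at most $1/4$ for large $d$. On the event, the auxiliary and true runs coincide, and (22) applies to the output.

The truncation takes effect with probability at most $K/(k+1)\le1/4$. So with probability at least $1/2$, the original output satisfies

$$f(x_{\rm out})-f^*\ge\frac{\sigma^2}8=\frac{z_0^{2k}}{16}.$$

Some fixed $U$ therefore has expected error at least $z_0^{2k}/32$. The theorem follows from (19), $f(0)-f^*\le\kappa/2$, and $1/\gamma\ge\frac12+\frac\alpha{2\pi}$. ∎
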